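# Separating Automata of Near-Optimal Size for Disjunctions of Parity and Mean Payoff Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand, Fijalkow, Goubault-Larrecq, Leroux, and Ohlmann built separating automata for the disjunction of a parity and a mean payoff objective, and for disjunctions of mean payoff objectives. They asked for matching lower bounds. We show that their first bound can be reduced by a factor of order $n/\log n$, where $n$ is the number of vertices. For the disjunction of a parity objective with priorities in $[0,d]$ and $k$ liminf mean payoff objectives with weights in $[-N,N]$, we determine the optimal size up to a factor $O(d^3)$, in terms of the size of the smallest universal trees. For each fixed $d\ge1$ the optimal size is
$$\Theta\Big(k\,n\,N^{1-1/n}\,\log^{\lceil d/2\rceil}\big(2+n/\log(2N)\big)\Big).$$
The same formula with $d=1$ holds for disjunctions of $k\ge2$ mean payoff objectives. We also obtain faster pseudo-polynomial algorithms. In particular, games of the latter class with $m$ edges can be solved in time $O(mnkN)$.

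## 1 Introduction

Separating automata originate in the account given by Bojańczyk and Czerwiński [3] of the quasipolynomial algorithm for parity games of Calude, Jain, Khoussainov, Li, and Stephan [5]. Such an automaton accepts all plays consistent with positional winning strategies in games with $n$ vertices, and accepts no losing play. It turns a game into an equivalent safety game, at a cost proportional to its size. The sizes needed for parity objectives are governed by universal trees, as shown by Czerwiński, Daviaud, Fijalkow, Jurdziński, Lazić, and Parys [11]. Those needed for mean payoff objectives were studied by Fijalkow, Gawrychowski, and Ohlmann [14].

Anand, Fijalkow, Goubault-Larrecq, Leroux, and Ohlmann [2] extended the approach to combinations of objectives (see also [9]). Given separating automata $\mathcal A_P$ for parity and $\mathcal A_{MP}$ for mean payoff, they obtain one of size $O(d\,|\mathcal A_P|\,|\mathcal A_{MP}|)$ for the disjunction. For the disjunction of $k$ mean payoff objectives they obtain size $O(knN\log n)$. Their paper ends by asking for matching lower bounds.

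We address both questions through a common generalisation: the disjunction of one parity objective and $k$ mean payoff objectives. As in [2], mean payoff is defined with the liminf.

- **The product bound is not optimal.** Whatever $\mathcal A_P$ and $\mathcal A_{MP}$ are, it can be divided by a factor of order $n/\log n$ (Theorem 1).
- **Our construction is optimal up to $O(d^3)$**, for all values of the parameters (Theorem 2). For fixed $d$ this gives the exact order of growth (Corollary 1). For example, for fixed $d$, $k=1$, and $N$ polynomial in $n$, the optimum is $\Theta(nN\log^{\lceil d/2\rceil}n)$, whereas the bound of [2] is at least quadratic in $n$.
- **For $k\ge2$ mean payoff objectives** we find the optimum up to an absolute constant (Theorem 4). The bound of [2] is tight when $\log N\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.
- **Both running times of [2] can be improved**, the first by a factor of order at least $n/\log n$ and the second by a factor $\log n$ (Theorem 3 and Corollary 2).

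The construction places counters at the nodes of a tree, like the progress measures of Daviaud, Jurdziński, and Lazić [12]. The saving comes from giving each counter only the range its node requires. This carries the universal sequences of [2] to every level of the tree. The lower bound starts from the idea of finding a universal tree inside an automaton [11]. We find one such tree for each pattern of weights, and then average over patterns and over scales.

Section 2 collects the tools. Section 3 treats disjunctions of parity and mean payoff objectives, and Section 4 disjunctions of mean payoff objectives. Earlier algorithms, including recent ones that are not pseudo-polynomial, are discussed in Subsections 3.4 and 4.2.

## 2 Preliminaries

The parameters $n,d,k,N$ are positive integers, intervals consist of integers, and logarithms are in base $2$. Hidden constants are absolute unless a parameter is said to be fixed. For real $s\ge1$ we use the increasing function
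$$\mu(s)=s\,N^{1-1/s}.$$

### 2.1 Graphs, automata, and games

**Graphs.** Graphs are finite and directed, and their edges carry colours from a set $C$. The size $|G|$ is the number of vertices. The *label* of a path is its sequence of colours, and a cycle is a closed path of positive length. A *component* is a maximal strongly connected subgraph, possibly a single vertex without edges. Components are always listed in a topological order.

An objective is a set $\Omega\subseteq C^\omega$. All our objectives are prefix independent. A graph *satisfies* $\Omega$ if the labels of all its infinite paths lie in $\Omega$. A graph $H$ *reads* $G$ if the label of every finite path of $G$ labels some path of $H$.

**Automata.** An automaton $\mathcal A=(Q,q_0,\delta)$ has a partial transition function $\delta:Q\times C\to Q$, and is also regarded as a graph. It accepts the infinite words on which its run from $q_0$ is defined. It *tracks* $G$ if its run from $q_0$ is defined on the label of every finite path of $G$.

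**Definition 1** ([2])**.** An automaton is *$(n,\Omega)$-separating* if it accepts only words of $\Omega$, and accepts the label of every infinite path of every graph of size at most $n$ satisfying $\Omega$. The least size of such an automaton is written $\mathrm{sep}(n,\Omega)$.

We use the following two immediate consequences.

- An automaton is separating if it satisfies $\Omega$ and tracks every graph of size at most $n$ satisfying $\Omega$.
- The reachable part of a separating automaton satisfies $\Omega$, and reads every graph without sinks of size at most $n$ satisfying $\Omega$.

The *sequential product* $\langle\mathcal A_1,\dots,\mathcal A_t\rangle$ of [2] starts by running $\mathcal A_1$. When the current factor has no transition for a colour, the product consumes that colour and moves to the initial state of the next factor. If there is no next factor, the transition is undefined.

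**Lemma 1.** *If all factors satisfy $\Omega$, so does their sequential product. If $G$ has components $G_1,\dots,G_r$, and $\mathcal A_{f(j)}$ tracks $G_j$ for some indices $f(1)<\dots<f(r)$, then the product tracks $G$.*

*Proof.* An infinite path of the product eventually stays in one factor, which gives the first claim.

For the second, follow a path of $G$ and maintain this invariant: when the path is in $G_j$, either the run is in a factor of index less than $f(j)$, or it is in $\mathcal A_{f(j)}$ and the path has stayed in $G_j$ since the run entered that factor. This holds initially. An edge inside $G_j$ preserves it, because $\mathcal A_{f(j)}$ tracks $G_j$. After an edge from $G_j$ to $G_{j'}$ with $j'>j$, the run is in a factor of index at most $f(j)$, or has just entered factor $f(j)+1\le f(j')$. In every case the transition is defined. ∎

**Games.** A game is a graph whose vertices are divided between Eve and Adam, together with an objective for Eve. It has $n$ vertices and $m$ edges. We assume it has no sinks, since a sink can be given a loop that is losing for its owner.

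A *dominion* of a player is a non-empty set of vertices from each of which that player can win while keeping the play in the set. By prefix independence, a non-empty winning region is a dominion. We use the standard fact that a player wins on his or her attractor to such a dominion, and that deleting this attractor leaves a game without sinks in which every vertex has the same winner as before.

In the safety game $\mathcal G\triangleright\mathcal A$, the players move in $\mathcal G$, the automaton $\mathcal A$ reads the colours, and Eve loses if a transition is undefined. Its positions are pairs $(v,q)$. Given the transitions, its winning region is computable in time $O(m|\mathcal A|)$.

### 2.2 Universal trees

A *tree of height $g$* is a finite ordered rooted tree with all leaves at depth $g$. An *embedding* maps the root to the root, and maps the children of each node injectively and in order to children of its image. A tree of height $g$ is *$(n,g)$-universal* if every tree of height $g$ with at most $n$ leaves embeds in it. Let $U(n,g)$ be the least number of leaves of such a tree. Thus $U(n,1)=n$.

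Let $u_0$ be the empty sequence, and let $u_n$ be the concatenation of $u_{\lfloor n/2\rfloor}$, $(n)$, and $u_{\lfloor n/2\rfloor}$. This is a symmetric version of the sequence in [2], and underlies the trees of [15]. It has $2^j$ entries equal to $\lfloor n/2^j\rfloor$ for each $j\in[0,\lfloor\log n\rfloor]$.

Every sequence of positive integers with sum at most $n$ is bounded termwise by a subsequence of $u_n$. Indeed, if the sum is at most $\lfloor n/2\rfloor$, use the left half. Otherwise, match the central entry with the first term at which the partial sum exceeds $\lfloor n/2\rfloor$, and use induction on both sides.

A *slot* of an inner node is the position before its first child, or just after one of its children. The number of slots of a tree is the number of inner nodes plus the number of non-root nodes. So a tree of height $g$ with $\ell$ leaves has at most $2g\ell$ slots.

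**Lemma 2.** *Let $t$ be a tree with at least $b$ leaves. Mark the leaves whose rank is a multiple of $b$, let $t'$ consist of these leaves and their ancestors, and let $f$ embed $t'$ in a tree $R$. For every node $x$ of $t'$:*

1. *the number of leaves of $t$ below $x$ is at most $2b$ times the number of leaves of $R$ below $f(x)$;*
2. *each maximal block of consecutive children of $x$ outside $t'$ has at most $b-1$ leaves below it, and these blocks can be assigned distinct slots of $f(x)$, consistently with the order of all children of $x$.*

*Proof.* The leaves below $x$ form an interval. If it contains $j\ge1$ marks, its length is less than $(j+1)b\le2jb$, and $f(x)$ has at least $j$ leaves below it. The leaves below a block form an interval without marks. Assign to the block the slot after $f(y)$, where $y$ is the sibling preceding the block, or the first slot if there is no such sibling. ∎

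**Lemma 3.** *For $g\ge1$ the following hold.*

1. *$U(n,g+1)\le\sum_{j=0}^{\lfloor\log n\rfloor}2^j\,U(\lfloor n/2^j\rfloor,g)$.*
2. *$U(n,g+1)\le\log(2n)\,U(n,g)$.*
3. *$U(2n+1,g)\le(2g+1)\,U(n,g)$.*
4. *For fixed $g$, $U(n,g+1)=\Theta(n\log^g(2n))$.*

*Proof.* (1) Below a new root, place a smallest $(c,g)$-universal tree for each entry $c$ of $u_n$.

(2) By (1), it suffices to show that $U(a+b,g)\ge U(a,g)+U(b,g)$. Let $T$ be $(a+b,g)$-universal. By the definition of $U(a,g)$, there is a tree $t_1$ with at most $a$ leaves all of whose embeddings in $T$ use a leaf of rank at least $U(a,g)$. Let $t_2$ be any tree with at most $b$ leaves. Identifying the two roots, with $t_1$ on the left, gives a tree that embeds in $T$. Hence the leaves of $T$ of rank greater than $U(a,g)$ span a $(b,g)$-universal tree.

(3) Insert a single branch, reaching depth $g$, in each slot of a smallest $(n,g)$-universal tree. By Lemma 2 with $b=2$, every tree with $2n+1$ leaves embeds in the result, and hence so does every smaller tree.

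(4) The upper bound follows from (2). The proof of [11, Theorem 2.3] shows that $U(n,g)\ge\gamma(n,g)$, where $\gamma(n,1)=n$ and $\gamma(n,g+1)=\sum_{a=1}^n\gamma(\lfloor n/a\rfloor,g)$. Unfolding the recurrence gives
$$\gamma(n,g+1)\ge\sum_{a_1,\dots,a_g\le n^{1/g}}\Big\lfloor\frac n{a_1\cdots a_g}\Big\rfloor\ge\frac n2\Big(\sum_{a\le n^{1/g}}\frac1a\Big)^g,$$
which has the required order. ∎

### 2.3 Tools for mean payoff objectives

Suppose each colour carries weights $w_1,\dots,w_k\in[-N,N]$. The objective $\mathtt{MP}^i_N$ requires the liminf of the averages of the $i$-th weights to be non-negative. We omit $i$ when $k=1$. A cycle is *$i$-negative* if its $i$-th weights have negative sum.

A graph of size at most $s$ without $i$-negative cycles has a *potential*: a map $\varphi$ from its vertices to $[0,sN)$ such that $\varphi(v')\le\varphi(v)+w_i$ for every edge from $v$ to $v'$. To obtain one, let $-\varphi(v)$ be the least $i$-th weight of a finite, possibly empty, path from $v$. Path weights in such a graph are bounded below. Consequently, a graph that reads a graph with an $i$-negative cycle has an $i$-negative cycle itself.

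The next lemma combines the counter automata of [14] with a theorem of Alon, Bukh, and Sudakov [1, Theorem 1.3(a)]. That theorem states that for $1\le s\le M$, the group $\mathbb Z/M\mathbb Z$ has a subset of size $O(M^{1-1/s})$ containing a translate of every $s$-element subset, with an absolute hidden constant.

**Lemma 4.** *For all $s\ge1$ and $i\in[1,k]$ there is an automaton $\mathcal M^i_s$ that satisfies $\mathtt{MP}^i_N$ and tracks every graph of size at most $s$ without $i$-negative cycles. It can be chosen of size $O(\mu(s))$, or as a plain counter with $sN$ states.*

*Proof.* Let $X\subset\mathbb Z$ be a finite set containing a translate of every subset of $[0,sN)$ of size at most $s$. Take $X$ as the set of states and $\max X$ as the initial state. From $x$, move to the largest $y\in X$ with $y\le x+w_i$, if there is one.

The sums of $i$-th weights along paths of this automaton are bounded below, so it satisfies $\mathtt{MP}^i_N$. Given a graph as in the statement, translate its potential $\varphi$ so that it takes values in $X$. By induction, whenever a path is at $v$, the run is defined and its state is at least $\varphi(v)$.

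The plain counter uses $X=[0,sN)$. For the other choice, take the subset of $\mathbb Z/sN\mathbb Z$ given by [1], and let $X$ be its preimage in $[0,2sN)$. ∎

For a *pattern* $a=(a_1,\dots,a_{s-1})\in[1,N]^{s-1}$, let
$$\hat a=a_1\cdots a_{s-1}\,(-a_{s-1})\cdots(-a_1).$$
The following count adapts the lower bound arguments of [14] and [1].

**Lemma 5.** *Let $H$ be a non-empty graph without $i$-negative cycles. Consider the patterns $a\in[1,N]^{s-1}$ such that every power of $\hat a$ is the sequence of $i$-th weights of a path of $H$. Their proportion among all patterns is at most $(e|H|/\mu(s))^s$.*

*Proof.* The case $s=1$ is trivial. Otherwise fix a potential $\varphi$, and call $\varphi(v)+w_i-\varphi(v')$ the *slack* of an edge. Slacks are non-negative integers. Along a path carrying $\hat a^t$, their sum is at most $\max\varphi-\min\varphi$.

For large $t$, some copy of $\hat a$ therefore has no slack. Its first $s$ vertices have strictly increasing potentials, with differences $a_1,\dots,a_{s-1}$, so this set of vertices determines $a$. Hence at most $\binom{|H|}s\le(e|H|/s)^s$ patterns qualify. Dividing by $N^{s-1}$ gives the claim. ∎

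## 3 Disjunction of parity and mean payoff

The set of colours is $[0,d]\times[-N,N]^k$, and the first entry of a colour is its priority. The objective $\mathtt{Parity}_d$ requires the largest priority seen infinitely often to be even. Throughout this section,
$$\Omega=\mathtt{Parity}_d\vee\bigvee_{i\in[1,k]}\mathtt{MP}^i_N,\qquad h=\lceil d/2\rceil.$$
The objective of [2, Section 3] is the case $k=1$. We first extend two known facts to $\Omega$: the decomposition lemma of [2, Section 4], and positional determinacy [8, 18].

**Lemma 6.** *If a strongly connected graph satisfies $\Omega$ and its largest priority is odd, then for some $i$ it has no $i$-negative cycle.*

*Proof.* Otherwise, choose an $i$-negative cycle for each $i$, and $\eta>0$ such that each has average $i$-th weight at most $-2\eta$. Build an infinite path in rounds. In each round, traverse an edge of largest priority. Then, for each $i$, go to the $i$-th cycle and repeat it until the average $i$-th weight of the whole path is at most $-\eta$. The resulting path violates all $k+1$ objectives. ∎

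**Lemma 7.** *In a game with objective $\Omega$, Eve has a positional strategy that wins from every vertex from which Adam does not win.*

*Proof.* We use induction on the number of edges. It suffices to find a dominion of Adam, or a dominion on which Eve wins positionally, because we can then delete its attractor and apply the induction hypothesis.

Let $p$ be the largest priority. Let $P$ be Eve if $p$ is even, and Adam otherwise. Let $X$ be the set of vertices from which $P$ can force the traversal of an edge of priority $p$; this can be done positionally. Deleting $X$ and all edges of priority $p$ leaves a smaller game $\mathcal G'$, possibly empty. It has no sinks, and the vertices of $P$ in it keep all their edges. If the opponent of $P$ has a non-empty winning region in $\mathcal G'$, that region is the required dominion. So assume that $P$ wins everywhere in $\mathcal G'$.

If $p$ is even, Eve wins everywhere by combining her positional strategies on $X$ and on $\mathcal G'$. Indeed, a play either sees $p$ infinitely often or eventually stays in $\mathcal G'$.

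Suppose $p$ is odd. Mean payoff games are positionally determined for both players [13]. If Eve wins some $\mathtt{MP}^i_N$ from some vertex, her winning region for it is the required dominion. Otherwise Adam has, for each $i$, a positional strategy under which all cycles are $i$-negative. He plays in rounds as follows.

- For each $i$ in turn, he follows the $i$-th strategy until the average $i$-th weight of the whole play is at most $-1/(2n)$. This eventually happens, since simple cycles have average at most $-1/n$.
- He then follows his winning strategy of $\mathcal G'$ while the play stays in $\mathcal G'$, and forces priority $p$ once it is in $X$. The round ends when $p$ is seen.

A play with infinitely many rounds violates all $k+1$ objectives. Any other play has a suffix consistent with his winning strategy in $\mathcal G'$. So Adam wins everywhere. ∎

Our main results are the following.

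**Theorem 1.** *Let $\mathcal A_P$ be an $(n,\mathtt{Parity}_d)$-separating automaton and $\mathcal A_{MP}$ an $(n,\mathtt{MP}_N)$-separating automaton. Then*
$$\mathrm{sep}(n,\Omega)=O\big(k\,d\,N^{1-1/n}\log(2n)\,|\mathcal A_P|\big)=O\Big(\frac{\log(2n)}n\cdot k\,d\,|\mathcal A_P|\,|\mathcal A_{MP}|\Big).$$

**Theorem 2.** *Let $b\ge1$ be the least integer with $(2h)^b>N$, and let*
$$\Phi=\begin{cases}k\,b\,N\cdot U(\lfloor n/b\rfloor,h+1)&\text{if }b\le n,\\ k\,n\,N^{1-1/n}&\text{if }b>n.\end{cases}$$
*Then $\mathrm{sep}(n,\Omega)\ge\Phi/(140d^2)$ and $\mathrm{sep}(n,\Omega)=O(d\,\Phi)$.*

**Corollary 1.** *For fixed $d\ge1$, uniformly in $n$, $k$, and $N$,*
$$\mathrm{sep}(n,\Omega)=\Theta\Big(k\,n\,N^{1-1/n}\log^{\lceil d/2\rceil}\big(2+n/\log(2N)\big)\Big).$$

### 3.1 Separating automata from trees with capacities

In a *loaded tree*, each leaf carries a positive integer, and the load of a node is the sum over the leaves below it. In a *tree with capacities*, each non-root node $x$ carries a positive integer $\mathrm{cap}(x)$. A loaded tree *fits* in $T$ if it has an embedding that sends each non-root node to a node of capacity at least its load.

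We say that $T$ *accommodates* $n$ if every loaded tree of the same height and of total load at most $n$ fits in $T$. The *cost* of $T$ is $\sum_x\mu(\mathrm{cap}(x))$, taken over non-root nodes.

We define an automaton $\mathcal B(T)$ by induction on the height $g$ of $T$. If $g=0$, it has one state, with a loop for each colour of priority $0$. If $g\ge1$, let the children of the root have capacities $c_1,\dots,c_t$ and subtrees $T_1,\dots,T_t$. Form the product
$$\big\langle\mathcal M^1_{c_1},\dots,\mathcal M^k_{c_1},\mathcal B(T_1),\ \dots,\ \mathcal M^1_{c_t},\dots,\mathcal M^k_{c_t},\mathcal B(T_t)\big\rangle.$$
The automaton $\mathcal B(T)$ behaves as this product on priorities below $2g$. On priority $2g$ it returns to its initial state. On larger priorities it has no transition.

**Lemma 8.** *Let $T$ have height $g$ and accommodate $n$. Then $\mathcal B(T)$ satisfies $\Omega$, and it tracks every graph of size at most $n$ that satisfies $\Omega$ and has priorities at most $2g$. In particular, if $g=h$ then $\mathrm{sep}(n,\Omega)=O(k\cdot\mathrm{cost}(T))$.*

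*Proof.* An infinite path of $\mathcal B(T)$ that sees priority $2g$ infinitely often satisfies the parity objective. Any other infinite path has a suffix in the product, which satisfies $\Omega$ by induction and Lemma 1.

To a non-empty graph $G$ satisfying $\Omega$, with priorities at most $2g$, we associate a loaded tree $t_g(G)$ of height $g$ and total load $|G|$. For $g=0$ it is a single node. For $g\ge1$, delete the edges of priority $2g$, and let $G_1,\dots,G_r$ be the components of the remaining graph. The $j$-th subtree of the root is

- a single branch of load $|G_j|$, if $G_j$ has an edge of priority $2g-1$;
- the tree $t_{g-1}(G_j)$ otherwise.

We show by induction on $g$ that $\mathcal B(T)$ tracks $G$ whenever $t_g(G)$ fits in $T$. The case $g=0$ is clear. Let $g\ge1$, and let $x_j$ be the image of the $j$-th child of the root. In the first case, $\mathrm{cap}(x_j)\ge|G_j|$, so one of the $k$ counters of $x_j$ tracks $G_j$ by Lemmas 6 and 4. In the second case, the automaton of the subtree at $x_j$ tracks $G_j$ by induction. These factors occur in increasing order. By Lemma 1, the run of $\mathcal B(T)$ is defined on every path of $G$ that avoids priority $2g$. Since that priority resets the automaton, $\mathcal B(T)$ tracks $G$.

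Finally, $\mathcal B(T)$ consists of one state per leaf and $k$ counters per non-root node. Lemma 4 gives the bound on its size. ∎

It remains to find trees of small cost. Let $S(n,0)$ be a single node. For $g\ge1$, the root of $S(n,g)$ has one child for each entry $c$ of $u_n$, with capacity $c$ and subtree $S(c,g-1)$.

**Lemma 9.** *The tree $S(n,g)$ accommodates $n$, and its capacities sum to at most*
$$n\left(\binom{\lfloor\log n\rfloor+g+1}g-1\right).$$
*If $g\le h$ and $N\ge(2h)^n$, its cost is at most $2h\,\mu(n)\le nN$.*

*Proof.* The first claim follows by induction on $g$ from the property of $u_n$.

A node at depth $z$ is reached through $z$ successive divisions of the capacity, by $2^{j_1},\dots,2^{j_z}$, rounding down each time. Its capacity is $\lfloor n/2^j\rfloor$, where $j=j_1+\dots+j_z\le\lfloor\log n\rfloor$. Each tuple $(j_1,\dots,j_z)$ accounts for $2^j$ nodes. So the number of nodes with a given $j$ is
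$$2^j\sum_{z=1}^g\binom{j+z-1}j=2^j\binom{j+g}{j+1}.$$
Multiplying by $n/2^j$ and summing over $j$ gives the bound on the capacities.

For the cost, use $\binom{j+g}{j+1}\le h^{j+1}$ and $2^j-1\ge j$. The cost is then at most
$$\sum_jh^{j+1}\,n\,N^{1-2^j/n}\le h\,\mu(n)\sum_j\big(hN^{-1/n}\big)^j\le2h\,\mu(n).$$
Since $N^{1/n}\ge2h$, this is at most $nN$. ∎

The next construction handles large loads with an optimal universal tree, and small loads with Lemma 9.

**Lemma 10.** *Let $b\in[1,n]$ satisfy $N\ge(2h)^{b-1}$, and put $U=U(\lfloor n/b\rfloor,h+1)$. Some tree of height $h$ accommodates $n$ and has cost at most $4hbNU$. If $b=1$, its cost is at most $2hN^{1-1/n}U$.*

*Proof.* Let $R$ be an $(\lfloor n/b\rfloor,h+1)$-universal tree with $U$ leaves, and let $\lambda(x)$ be the number of leaves below $x$. Delete the leaves of $R$, and give each remaining non-root node $x$ the capacity $\min(n,2b\lambda(x))$. If $b\ge2$, then in every slot of every node at depth $z<h$, insert the list of subtrees of the root of $S(b-1,h-z)$, with their capacities. Call the result $T$.

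At each depth the numbers $\lambda(x)$ sum to $U$, and $\mu(c)\le cN^{1-1/n}$ for $c\le n$. So the nodes coming from $R$ cost at most $2hbN^{1-1/n}U$. There are at most $2hU$ inserted lists, each of cost at most $bN$ by Lemma 9. This proves both bounds on the cost.

Let $t$ be a loaded tree of height $h$. Increasing a load if necessary, assume that its total load is $n$. Give each leaf as many children as its load, obtaining a tree of height $h+1$ with $n$ leaves. Mark every $b$-th leaf. The marked leaves span a tree $t'$ that embeds in $R$.

By Lemma 2(1), this embedding respects the capacities on the nodes of $t$ that lie in $t'$. Consider a maximal block of consecutive children outside $t'$, of a node of $t'$ at depth $z<h$. By Lemma 2(2), it has total load at most $b-1$, so it fits in the list inserted in its slot. Together these embeddings show that $t$ fits in $T$. ∎

### 3.2 Lower bounds on separating automata

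Let $G_1,\dots,G_r$ be strongly connected graphs, each with at least one edge, and let $c$ be a colour. The graph $\mathrm{Chain}_c(G_1,\dots,G_r)$ is their disjoint union, with an edge of colour $c$ from every vertex of $G_j$ to every vertex of $G_{j+1}$.

**Lemma 11.** *Suppose that $H$ has components $H_1,\dots,H_t$ and reads $\mathrm{Chain}_c(G_1,\dots,G_r)$. Then there is a non-decreasing map $f$ such that $H_{f(j)}$ reads $G_j$ for all $j$, and $H_{f(j)}$ has an edge of colour $c$ whenever $f(j)=f(j+1)$.*

*Proof.* For each component of $H$ that does not read $G_j$, pick a finite path of $G_j$ witnessing this. By strong connectivity, some cycle of $G_j$ contains all these paths. Let $v_j$ be its label.

The word $v_1^t\,c\,v_2^t\,c\cdots v_r^t$ labels a path of the chain, hence a path of $H$. The latter changes component at most $t-1$ times. So for each $j$, some copy of $v_j$ lies within a single component $H_{f(j)}$. By the choice of $v_j$, this component reads $G_j$.

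The map $f$ is non-decreasing. If $f(j)=f(j+1)$, the path stays in that component between the two chosen copies, and there it uses an edge of colour $c$. ∎

For the rest of this subsection, $A$ is a graph that satisfies $\Omega$ and reads every graph without sinks of size at most $n$ satisfying $\Omega$. It need not be deterministic.

**The tree of $A$.** This is a tree of height $h$ whose nodes are subgraphs of $A$. Its root is $A$. For $g\in[1,h]$, the children of a node $H$ at depth $h-g$ are the components left after deleting from $H$ all edges of priority greater than $2g-1$. We call the leaves *cells*. The cells partition the vertices of $A$.

**Gadgets.** Fix $i\in[1,k]$ and a pattern $a\in[1,N]^{s-1}$, where $s\ge1$. The graph $Z_{i,a}$ has vertices $0,\dots,s-1$ and the following edges:

- a loop at $0$, of $i$-th weight $0$;
- for each $j\in[1,s-1]$, an edge from $j-1$ to $j$ of $i$-th weight $a_j$, and an edge back of $i$-th weight $-a_j$.

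All its priorities are $1$, and all its other weights are $-1$.

The graph $Y_i$ is one vertex with a loop of $i$-th weight $-1$ and other weights $0$. The loop has priority $1$ if $k\ge2$, and priority $0$ if $k=1$.

Both graphs satisfy $\Omega$. Between them, they have a $j$-negative cycle for every $j\in[1,k]$.

**Lemma 12.** *If $r\ge1$ and $r(s+1)\le n+1$, then for all $i$ and all $a\in[1,N]^{s-1}$, at least $U(r,h)$ cells read $Z_{i,a}$.*

*Proof.* Write $Z=Z_{i,a}$, $Y=Y_i$, and $c_p=(p,-1,\dots,-1)$. To each tree $t$ of height $g\in[1,h]$ we associate a test graph $G(t)$ with priorities at most $2g-1$.

- If $g=1$, let $G(t)=\mathrm{Chain}_{c_1}(Z,Y,Z,\dots,Y,Z)$, with one copy of $Z$ per leaf.
- If $g\ge2$ and the root has subtrees $t_1,\dots,t_q$, let $G(t)=\mathrm{Chain}_{c_{2g-1}}(G_1,\dots,G_q)$. Here $G_j$ is $G(t_j)$ with an edge of colour $c_{2g-2}$ added between every ordered pair of vertices, loops included.

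An infinite path of a chain eventually stays in one of its parts. An infinite path of $G_j$ either sees the largest priority $2g-2$ infinitely often, or has a suffix in $G(t_j)$. By induction, $G(t)$ therefore satisfies $\Omega$. It has no sinks. If $t$ has at most $r$ leaves, then $G(t)$ has at most $rs+r-1\le n$ vertices, so $A$ reads it.

We prove the following claim by induction on $g$: if a node $H$ at depth $h-g$ reads $G(t)$, then $t$ embeds in the subtree at $H$, with its leaves sent to cells that read $Z$.

Deleting the priorities above $2g-1$ from $H$ leaves a graph that still reads $G(t)$. Lemma 11 maps the parts of the chain, in non-decreasing order, to children of $H$ that read them.

Suppose two consecutive parts were sent to the same child $K$. Then $K$ has an edge of priority $2g-1$, which is its largest priority. Moreover, $K$ has a $j$-negative cycle for every $j$. For $g=1$ this is because it reads both $Z$ and $Y$, and for $g\ge2$ because it reads a loop of colour $c_{2g-2}$. Since $K$ is a subgraph of $A$, this contradicts Lemma 6.

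So the map is increasing. This proves the claim for $g=1$. For $g\ge2$, the child that reads $G_j$ also reads $G(t_j)$, and the induction hypothesis applies.

Taking $H=A$, we find that the cells reading $Z$ span an $(r,h)$-universal tree. ∎

**Remark 1.** The same proof recovers the bound $|\mathcal A_P|\ge U(n,h)$ of [11] under our conventions, for every $(n,\mathtt{Parity}_d)$-separating automaton $\mathcal A_P$. Take $k=1$, and let $A$ be the reachable part of $\mathcal A_P$ with all weights set to $-1$. For $g=1$, use $\mathrm{Chain}_{c_1}(Y,\dots,Y)$ with one copy of $Y$ per leaf. The test graphs now have one vertex per leaf, have only weights $-1$, and satisfy $\mathtt{Parity}_d$. So $A$ reads those of all trees with at most $n$ leaves. Since $Y$ has a negative cycle, the induction goes through and yields $U(n,h)$ cells.

Different patterns may be read by different cells, so Lemma 12 does not force any particular cell to be large. We deal with this by averaging.

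**Lemma 13.** *For every $\tau\in[1,n]$,*
$$|A|\ \ge\ \frac k{14}\;\mu(\tau)\;U\Big(\Big\lfloor\frac{n+1}{\tau+1}\Big\rfloor,\,h+1\Big).$$

*Proof.* Say that a cell has *type $i$* if it reads $Z_{i,a}$ for some pattern $a$ of some length. Such a cell has largest priority $1$, and has a $j$-negative cycle for every $j\ne i$. By Lemma 6 it has no $i$-negative cycle. In particular, no cell has two types.

Fix $i$, and let $K$ range over the cells of type $i$. Averaging Lemma 12 over $a\in[1,N]^{s-1}$ and applying Lemma 5 gives
$$\sum_K\min\Big\{1,\Big(\frac{e|K|}{\mu(s)}\Big)^s\Big\}\ge U(r,h)\qquad\text{whenever }r(s+1)\le n+1.\tag{1}$$

Put $\rho=\lfloor(n+1)/(\tau+1)\rfloor$. For $j\in[0,\lfloor\log\rho\rfloor]$, let
$$s_j=2^j\tau,\qquad r_j=\lfloor\rho/2^j\rfloor,\qquad y_j=2^j\mu(\tau).$$
Then $r_j(s_j+1)\le n+1$ and $y_j\le\mu(s_j)$. Multiply (1) for $(r_j,s_j)$ by $y_j$ and sum over $j$. With Lemma 3(1) we obtain
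$$\sum_K\sum_jy_j\min\Big\{1,\Big(\frac{e|K|}{y_j}\Big)^{s_j}\Big\}\ \ge\ \mu(\tau)\sum_j2^jU(r_j,h)\ \ge\ \mu(\tau)\,U(\rho,h+1).$$

Fix $K$ and write $y=e|K|$. We split the inner sum into three parts.

- The terms with $y_j\le y$ contribute at most $2y$, since the $y_j$ double.
- The terms with $y_j>y$ and $j\ge1$ have $s_j\ge2$. Each is at most $y^2/y_j$, so together they contribute at most $2y$.
- The term $j=0$, if $y_0>y$, contributes at most $y$.

The inner sum is thus at most $5e|K|\le14|K|$. So the cells of type $i$ contain at least $\mu(\tau)U(\rho,h+1)/14$ vertices in total. Summing over the $k$ types proves the lemma. ∎

### 3.3 Proofs of the size bounds

*Proof of Theorem 1.* Lemmas 8 and 10, with $b=1$, give
$$\mathrm{sep}(n,\Omega)=O\big(khN^{1-1/n}\,U(n,h+1)\big).$$
By Lemma 3(2) and Remark 1, $U(n,h+1)\le\log(2n)|\mathcal A_P|$. This proves the first bound.

The second follows once we know that $|\mathcal A_{MP}|\ge\mu(n)/e$, which is trivial for $n=1$. For $n\ge2$, the reachable part of $\mathcal A_{MP}$ has no negative cycle. It accepts $\hat a^\omega$ for every $a\in[1,N]^{n-1}$, because this word is the sequence of weights of a path in $Z_{1,a}$. Lemma 5 with $s=n$ gives the inequality. ∎

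*Proof of Theorem 2.* Suppose first that $b>n$, so that $N\ge(2h)^n$. Lemmas 8 and 9 give the upper bound, and Lemma 13 with $\tau=n$ gives the lower bound.

Now suppose that $b\le n$. Since $N\ge(2h)^{b-1}$, Lemmas 8 and 10 give the upper bound.

For the lower bound, put $\rho=\lfloor(n+1)/(b+1)\rfloor\ge1$. We have $n<(\rho+1)(b+1)\le2b(\rho+1)$, hence $\lfloor n/b\rfloor\le2\rho+1$. By Lemma 3(3),
$$U(\lfloor n/b\rfloor,h+1)\le(2h+3)\,U(\rho,h+1).$$
Also $N^{1/b}<2h$, so $\mu(b)\ge bN/(2h)$. Lemma 13 with $\tau=b$ now gives
$$\mathrm{sep}(n,\Omega)\ge\frac\Phi{28h(2h+3)}\ge\frac\Phi{140d^2}.\qquad∎$$

*Proof of Corollary 1.* For fixed $d$, Theorem 2 gives $\mathrm{sep}(n,\Omega)=\Theta(\Phi)$, and $b=\Theta(\log(2N))$. If $b>n$, then $\log N\ge n$ and the logarithmic factor in the statement is $\Theta(1)$. If $b\le n$, then $N^{1/n}<2h$, so $N=\Theta(N^{1-1/n})$. Lemma 3(4) then gives
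$$b\,U(\lfloor n/b\rfloor,h+1)=\Theta\big(n\log^h(2+n/b)\big),$$
as required. ∎

### 3.4 The complexity of games with a disjunction of parity and mean payoff

For $k=1$ these games go back to Chatterjee, Henzinger, and Jurdziński [8], who take the side of the player with the conjunction. Chatterjee, Henzinger, and Svozil [7] solve them in time $O(mn^{p-1}N)$ for $p\ge2$ priorities. The pseudo-quasi-polynomial algorithm of [12] takes time $mn^{2+o(1)}N$ when $d=o(\log n)$. For even $d$, the bound in [2] is
$$O\left(m\,d\,n^2N\binom{\lceil\log n\rceil+d/2-1}{\lceil\log n\rceil}\right).$$

Our algorithm uses the automata of Subsection 3.1 to search for small dominions. The search for small dominions comes from Jurdziński, Paterson, and Zwick [16]. Doubling the size searched for, and charging the work to the deleted vertices, is a technique used by Chatterjee and Henzinger [6].

**Theorem 3.** *Games with objective $\Omega$ can be solved deterministically in time*
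$$O\left(m\,k\,n\,N\binom{\lfloor\log n\rfloor+\lfloor d/2\rfloor+1}{\lfloor d/2\rfloor}\right),$$
*on a RAM whose word size is logarithmic in this bound.*

*Proof.* Let $g=\lfloor d/2\rfloor$ and $\alpha=2kN\binom{\lfloor\log n\rfloor+g+1}g$. For $s\le n$, define
$$\mathcal C_s=\big\langle\mathcal M^1_s,\dots,\mathcal M^k_s,\mathcal B(S(s,g))\big\rangle,$$
using plain counters everywhere. It satisfies $\Omega$, and $|\mathcal C_s|\le\alpha s$ by Lemma 9.

The automaton $\mathcal C_s$ tracks every strongly connected graph of size at most $s$ that satisfies $\Omega$. Indeed, if the graph has an edge of priority $2g+1$, one of the first $k$ factors tracks it by Lemma 6. Otherwise the last factor tracks it by Lemma 8. In both cases Lemma 1 applies.

For a given colour, all transitions of $\mathcal C_s$ can be computed in time $O(\alpha s)$. To do so, traverse its recursive definition once, passing to each factor the state to which its undefined transitions lead. So, for any subgame $\mathcal G$ of the input, we can compute in time $O(m\alpha s)$ the set
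$$D_s=\{v:\text{Eve wins from }(v,q)\text{ in }\mathcal G\triangleright\mathcal C_s\text{ for some state }q\}.$$
This set has two properties.

*(a) If $D_s$ is non-empty, it is a dominion of Eve.* Her safety strategy keeps the play in the winning region of the safety game, whose projection is $D_s$. The colours label an infinite path of $\mathcal C_s$, so they satisfy $\Omega$.

*(b) If Eve has a dominion of size at most $s$, then $D_s$ is non-empty.* Adam has no edge leaving the dominion, and Eve wins everywhere in the subgame it induces. Fix a positional winning strategy there, using Lemma 7. In the graph of moves consistent with this strategy, take a component that no edge leaves. It satisfies $\Omega$ and has size at most $s$, so $\mathcal C_s$ tracks it. Its vertices therefore belong to $D_s$.

The algorithm works in phases. A phase computes $D_s$ in the current game for $s=1,2,4,\dots,2^{\lfloor\log n\rfloor},n$, and stops at the first non-empty set. It declares Eve's attractor to that set winning and deletes it, which is correct by (a). If all the sets are empty, then by (b) Eve wins from no remaining vertex, and the algorithm ends.

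A phase that stops at $s$ takes time $O(m\alpha s)$. It deletes more than $s/2$ vertices. This is clear for $s=1$. For $s>1$, the previous value tried was at least $s/2$, and by (a) and (b) it is smaller than $|D_s|$. So the successful phases take time $O(m\alpha n)$ in total, and so does the last phase. ∎

For $k=1$ and $d=2h$, write $\ell=\lfloor\log n\rfloor$. Then
$$\binom{\ell+h+1}h=\frac{(\ell+h)(\ell+h+1)}{h(\ell+1)}\binom{\ell+h-1}\ell\le(\ell+h+1)\binom{\ell+h-1}\ell.$$
So Theorem 3 improves the time bound of [2] by a factor of at least $dn/(\ell+h+1)\ge n/\log(2n)$, up to an absolute constant. For $d=o(\log n)$ the time is $mn^{1+o(1)}N$. We do not improve the bound of [7] for two priorities. We also make no claim about space, since the algorithm stores the safety games explicitly.

In 2026, OpenAI [17] gave algorithms for mean payoff games and mean payoff parity games that are quasipolynomial in the binary input length. Strongly polynomial algorithms for mean payoff games are now known too: Comin [10], building on work of OpenAI and of Hajiaghayi and Mittal, gives the bound $O(m+n^{58.70})$. These results do not concern the size of separating automata. As algorithms they are preferable when weights are very large, so Theorem 3 is of interest mainly for moderate weights and few priorities.

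## 4 Disjunction of mean payoff

We now take $[-N,N]^k$ as the set of colours, and consider
$$\Omega'=\bigvee_{i\in[1,k]}\mathtt{MP}^i_N.$$
This is the objective $\Omega$ for $d=1$, restricted to colours of priority $1$.

### 4.1 Optimal separating automata for disjunctions of mean payoff objectives

**Theorem 4.** *For all $n,N\ge1$ and $k\ge2$,*
$$\mathrm{sep}(n,\Omega')=\Theta\Big(k\,n\,N^{1-1/n}\log\big(2+n/\log(2N)\big)\Big).$$

*Proof.* Let $d=1$. Restricting an $(n,\Omega)$-separating automaton to priority $1$ gives an $(n,\Omega')$-separating automaton. So the upper bound follows from Corollary 1.

Conversely, take the reachable part of an $(n,\Omega')$-separating automaton and give all its edges priority $1$. The resulting graph $A$ satisfies $\Omega$. Since $h=1$ and $k\ge2$, the test graphs of Lemma 12 have only priority $1$. They therefore satisfy $\Omega'$, and $A$ reads those of size at most $n$.

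These are the only graphs that Subsection 3.2 requires $A$ to read. Hence Lemma 13 holds for $A$, and so do the lower bounds deduced from it in Theorem 2 and Corollary 1. ∎

The assumption $k\ge2$ is needed, since for $k=1$ a plain counter has only $nN$ states. For $k\ge2$, the bound $O(knN\log n)$ of [2] is optimal whenever $\log N\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The logarithmic factor shrinks for larger weights, and disappears once $N\ge2^n$.

### 4.2 The complexity of games with a disjunction of mean payoff

Velner, Chatterjee, Doyen, Henzinger, Rabinovich, and Raskin [18] solve these games in time $O(mn^2kN)$. This was lowered to $O(mn\log(n)\,kN)$ in [2, 9]. Theorem 3 with $d=1$ removes the remaining logarithm.

**Corollary 2.** *Games whose objective is a disjunction of $k$ liminf mean payoff objectives, with weights in $[-N,N]$, can be solved deterministically in time $O(mnkN)$, on a RAM with word size $O(\log(2mnkN))$.*

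This matches the bound for $k$ runs of the algorithm of Brim, Chaloupka, Doyen, Gentilini, and Raskin [4] for a single objective. When $k\ge2$ and $\log N\le n^{1-\varepsilon}$, Theorem 4 shows that it is asymptotically smaller than $m|\mathcal A|$ for every $(n,\Omega')$-separating automaton $\mathcal A$.

## Conclusions

The two questions of [2] have different answers. For parity and mean payoff, the product construction is too large by a factor of order at least $n/\log n$, and for fixed $d$ our construction is optimal up to a constant. For two or more mean payoff objectives and $\log N\le n^{1-\varepsilon}$, the logarithmic factor is necessary in the automaton, but it can be avoided in the algorithm.

When $d$ is unbounded, our upper and lower bounds differ by a factor $O(d^3)$, and they are expressed through the size of the smallest universal trees. We do not know whether this factor can be made constant.
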